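# Trace Constraints in Random Matrix Theory – Regular Statistics Requires One Constraint per Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider invariant ensembles of $N\times N$ matrices whose density is an arbitrary function of $\operatorname{Tr}H,\dots,\operatorname{Tr}H^k$. They include the maximizers of the Shannon and Tsallis entropies under $k$ trace constraints. We study the levels near a random energy in an interval $I$, on the scale $|I|/N$, as $k/N\to\alpha$. For the orthogonal, unitary and symplectic classes, we prove that at most a fraction $\alpha$ of the levels can show Poisson, Berry–Robnik or picket-fence statistics on this scale. The bound is attained. If $\alpha=0$, every limit is a mixture of Wigner–Dyson processes of various densities, possibly zero.

## 1. Introduction

The maximum entropy principle turns a list of known averages into a probability distribution. The outcome depends on two choices, the entropy and the list. A much studied alternative to Shannon's entropy is that of Tsallis [1],

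$$S_q[P]=\frac{1-\int P(H)^q\,dH}{q-1},\tag{1}$$

which gives back Shannon's as $q\to1$. Balian [2] obtained the Gaussian ensembles from Shannon's entropy and a constraint on $\operatorname{Tr}H^2$.

The Gaussian ensembles have Wigner–Dyson statistics, the signature of chaos [3]. Generic integrable systems are expected to have Poisson statistics, while harmonic oscillators have spectra close to a picket fence [4]. For mixed systems, Berry and Robnik [5] proposed independent superpositions of Poisson and Wigner–Dyson spectra. Abul-Magd [6] suggested that maximizing (1) would bridge chaos and order. For $N=2$ he found two routes, towards the Poisson law for $q>1$ and towards the picket fence for $q<1$, and he observed that neither arrives.

The Tsallis ensembles were later related to scale mixtures of Gaussian ensembles [7–9]. Wigner–Dyson statistics has been established for fixed-trace ensembles [10] and for regular one-body potentials [11]. Level repulsion under linear constraints on the matrix elements, which break the invariance, is studied in [12]. These works leave open how much information an invariant maximum entropy ensemble needs in order to reach regular statistics.

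In this work we answer this question for constraints on the first $k$ traces, and for statistics averaged over the energy. The answer is one constraint per level, whatever entropy is used and whatever values are prescribed (Theorems 1 and 3). At the other end, $o(N)$ constraints can change nothing but the local density (Theorem 2). We assume no smoothness or convexity of the weight, and no limiting level density.

The proof starts from the Dixon–Anderson change of variables [13], which also underlies the bead process of Najnudel and Virág [14]. It makes the constraints linear. We take local limits of Herglotz functions, as Aizenman and Warzel do [15]. In the limit the constraints either saturate the levels or become band-limited, an alternative familiar from discrete polynomial approximation [16]. In the second case the levels keep a freedom of motion that regular statistics cannot accommodate. Theorem 2 also uses the characterization of the Wigner–Dyson processes by loop equations [17, 18].

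## 2. Ensembles with $k$ trace constraints

### 2.1 Definitions and results

Fix $\beta>0$ and put $a=\beta/2$. The three symmetry classes have $\beta=1,2,4$. An *ensemble of order $k$*, where $1\le k\le N$, is a probability density on $x_1<\dots<x_N$ of the form

$$W\Big(\sum_i x_i,\dots,\sum_i x_i^k\Big)\,\Delta(x)^\beta,\qquad \Delta(x)=\prod_{i<j}(x_j-x_i),\tag{2}$$

with $W\ge0$ measurable. The weight $W$ may depend on $N$ in any way.

For $k\ge2$ and $q>0$, any maximizer of $S_q$ under constraints on averages of functions of these traces has this form. Indeed, averaging $P$ over the level sets of the traces preserves the constraints, and by Jensen's inequality it increases the entropy unless it leaves $P$ unchanged. For the escort averages of [6], one averages $P^q$ and renormalizes. The ensembles of [6] have order 2.

Affine changes of the energy preserve the class (2). We may therefore take the observed interval $I$, which is arbitrary, to be $[0,N]$. Let $E$ be uniform on $[0,N]$ and independent of the levels, and put

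$$\Xi_N=\sum_i\delta_{x_i-E}.\tag{3}$$

These processes have intensity at most one, so they are tight. A *local limit* $\Xi$ is a subsequential limit in law. It is stationary, hence a mixture of ergodic components. Let $\rho$ be the density of the component. For an invariant event $\mathcal R$, the number $\mathbb E[\rho\,\mathbf 1_{\mathcal R}]$ is the fraction of all $N$ levels carried by the components in $\mathcal R$. Levels outside $I$, or condensed on a vanishing part of $I$, are not seen.

Call an ergodic process of density $\rho>0$ *tempered* if, for some $\theta<1$ and $C<\infty$, its ordered points almost surely satisfy

$$x_i=i/\rho+O(|i|^\theta),\qquad x_{i+1}-x_i\ge|i|^{-C}\qquad(|i|\to\infty).\tag{4}$$

By the Borel–Cantelli lemma, this holds if the two-point function is bounded and the number variance is $O(L)$. A tempered process is called *regular* if it is of one of two types.

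* *Poisson type*: it is the superposition of a Poisson process of positive density and an independent stationary process, possibly empty. This includes the Berry–Robnik spectra.
* *Picket-fence type*: its spacings belong to a fixed finite set.

**Theorem 1.** *Let $\beta\ge1$, and let $\Xi$ be a local limit of ensembles of order $k$ with $k/N\to\alpha$. If the ergodic component of $\Xi$ is regular on an invariant event $\mathcal R$, then*

$$\mathbb E[\rho\,\mathbf 1_{\mathcal R}]\le\alpha.\tag{5}$$

*In particular, $\Xi$ can be a Poisson, Berry–Robnik or picket-fence process of density one only if $k=N-o(N)$.*

Let $\mathrm{Sine}_\beta$ denote the bulk limit of the Gaussian $\beta$-ensemble [19]. For $\beta=1,2,4$ it is the Wigner–Dyson process.

**Theorem 2.** *Let $\beta>0$ and $k/N\to0$. Almost every nonempty ergodic component of a local limit is a dilate of $\mathrm{Sine}_\beta$.*

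The next result shows that (5) is sharp, and that Theorem 2 fails for every $\alpha>0$.

**Theorem 3.** *Let $\beta>0$. Every ergodic point process of density $\alpha\in(0,1]$ is the local limit of ensembles of order $k=\lfloor\alpha N\rfloor$.*

*Proof.* Let $x^0$ consist of the first $k-2$ positive points of a typical realization, together with $N-k+2$ points at zero. By the ergodic theorem, the process (3) formed from $x^0$ converges to the given one.

Suppose that a real configuration has the same first $k$ power sums as $x^0$. By Newton's identities, its characteristic polynomial $P$ has the same coefficients of $z^N,\dots,z^{N-k}$. The last two of these vanish, so $P^{(N-k)}$ has a multiple zero at the origin. For a real-rooted polynomial, a multiple zero of the derivative is a zero of the polynomial. Hence $z^{N-k+2}$ divides $P$, and the configuration is $x^0$.

Let $W$ be the normalized indicator of a neighborhood of these power sums. By compactness, a small enough neighborhood keeps every level within $1/N$ of its position in $x^0$. ∎

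### 2.2 Linearization of the constraints

Let $\gamma_1,\dots,\gamma_N$ be Gamma variables of shape $a$ and rate one, independent of each other and of $(x,E)$. Define $y_j$ and $w_j>0$ by

$$G(z)=1+\sum_i\frac{\gamma_i}{x_i-z},\qquad F(z)=-\frac1{G(z)}=-1+\sum_j\frac{w_j}{y_j-z}.\tag{6}$$

Then $x_1<y_1<\dots<x_N<y_N$. We call the $y_j$ *sites*.

**Lemma 1.** *Given $y$, the vector $w\in(0,\infty)^N$ has density $f(w)\prod_j w_j^{a-1}$, where $f$ depends on $w$ only through the sums $\sum_jw_jr(y_j)$ with $r$ a polynomial of degree less than $k$.*

*Proof.* The map $(x,\gamma)\mapsto(y,w)$ is a bijection of the set of ordered configurations with positive weights. Write $G=M/P$ with $P,M$ monic, and put $R=\prod_{i,j}|x_i-y_j|$. Then $\gamma_i=-M(x_i)/P'(x_i)$ and $w_j=P(y_j)/M'(y_j)$. Thus

$$\Delta(x)^2\prod\gamma_i=R=\Delta(y)^2\prod w_j .$$

Let $dP$ and $dM$ be Lebesgue measure on the coefficients. We have $dP=\Delta(x)\,dx$ and, at fixed $x$, $dM=\Delta(x)\,d\gamma$. The same relations hold with the roles exchanged, so

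$$\frac{dx\,d\gamma}{\prod\gamma_i}=\frac{dP\,dM}{R}=\frac{dy\,dw}{\prod w_j}.$$

Also $\sum\gamma_i=\sum w_j$. The joint density of $(y,w)$ is therefore proportional to $We^{-\sum w_j}\Delta(y)^\beta\prod w_j^{a-1}$. Finally, expand $P=M\,(1+\sum_j w_j/(z-y_j))$ at infinity. The arguments of $W$ depend only on $y$ and on $\sum w_jy_j^m$ for $m<k$. ∎

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the space of vectors $(w_jr(y_j))_j$ with $\deg r<k$. Put

$$Q=1-\Pi,\qquad \sigma_l=\Pi_{ll},\qquad e_l=a+1-2\sigma_l,\qquad\zeta=\Pi e .$$

Then

$$\sum_l\sigma_l=k,\qquad \Pi_{lj}^2\le\sigma_l,\qquad\sum_l\zeta_l^2\le(a+1)^2N.\tag{7}$$

With $D_j=w_j\,\partial/\partial w_j$, define

$$\mathcal A_l\psi=(a-\sigma_l-\zeta_l)\psi+\sum_jQ_{lj}D_j\psi.\tag{8}$$

**Lemma 2.** *Fix $y$. Let each $\phi_l$ be a smooth real function of the $w_j$ with $|j-l|\le m$, bounded by one together with its first and second $D$-derivatives. For every $K\ge1$,*

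$$\sum_{l=1}^N\mathbb E\Big[\Big(\frac1K\sum_{j=l}^{l+K-1}\mathcal A_j\phi_j\Big)^2\,\Big|\,y\Big]\le \frac{C(a,m)\,N}{\sqrt K},\tag{9}$$

*where terms with $j>N$ are omitted.*

*Proof.* For a block $B$ of at most $K$ indices, let $\phi$ be the vector $(\phi_l\mathbf 1_{l\in B})_l$. Put $u=Q\phi$, $u'=\Pi\phi$ and $V=\sum_ju_jD_j$. The flow of $V$ is complete because $u$ is bounded. It preserves every sum $\sum w_jr(y_j)$ of Lemma 1, and hence $f$. The divergence of $V$ with respect to the conditional law of $w$ is therefore $X=\sum_j(au_j+D_ju_j)$.

If $E_j$ is the $j$th coordinate projection, then $D_j\Pi=QE_j\Pi+\Pi E_jQ$. Consequently

$$X=a\langle\mathbf 1,Q\phi\rangle-\langle\mathbf 1-\sigma,\Pi\phi\rangle-\langle\sigma,Q\phi\rangle+\sum_{j}\sum_{l\in B}Q_{lj}D_j\phi_l=\sum_{l\in B}\mathcal A_l\phi_l .$$

A complete vector field with bounded divergence has mean divergence zero, since its flow preserves the total mass. Applying this to $XV$ gives $\mathbb E[X^2|y]=-\mathbb E[VX|y]$.

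To estimate $VX$, write a dot for the action of $V$. Put $U=\operatorname{diag}(u)$ and $J_{jl}=\mathbf 1_{l\in B}D_j\phi_l$, so that

$$X=\langle a\mathbf 1-\sigma-\Pi e,\phi\rangle+\operatorname{tr}(QJ),\qquad\dot\Pi=QU\Pi+\Pi UQ.$$

The Euclidean or Hilbert–Schmidt norms of $\phi,J,\dot\phi,\dot J,\dot\Pi,\dot\sigma,\dot e$ are all $O(|B|^{1/2})$. Moreover $\dot\phi$ is supported in $B$, and $\dot J$ has $O(|B|)$ nonzero entries. Hence

$$|VX|\le C|B|+C\sum_{l\in B}\zeta_l^2+|\langle\dot\Pi e,\phi\rangle|,\qquad\langle\dot\Pi e,\phi\rangle=\sum_l\big(u_l^2\zeta_l+u_lu_l'(e_l-\zeta_l)\big).$$

Now sum over disjoint blocks, and let $q_l=\sum_B(u_l^2+u_l'^2)$. We have $\sum_lq_l\le N$, and the Cauchy–Schwarz inequality gives $q_l\le K(Q_{ll}+\Pi_{ll})=K$. By (7), $\sum_lq_l|\zeta_l|\le CN\sqrt K$. Thus $\sum_B\mathbb E[X^2|y]\le CN\sqrt K$. The blocks in (9) form $K$ families of disjoint blocks, and (9) follows. ∎

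## 3. The local limit

A Herglotz function is a holomorphic map of the upper half-plane into its closure, extended to the lower half-plane by reflection. Those with $|f(\mathrm i)|\le C$ form a compact family. Their locally uniform convergence implies vague convergence of their representing measures. Kolmogorov's weak-type inequality gives, for a finite positive measure $\mu$,

$$\mathbb P\Big(\Big|\int\frac{\mu(dx)}{x-E-\mathrm i}\Big|>T\Big)\le\frac{C\mu(\mathbb R)}{NT}.\tag{10}$$

A stationary random Herglotz function $f$ almost surely has a finite nontangential limit $f_\infty$ at infinity (compare [15]). To see this, write the bounded function $1/(f+\mathrm i)$ as a Poisson integral over the line $\operatorname{Im}z=1$. By the ergodic theorem it converges along the imaginary axis to a conditional expectation, whose imaginary part is negative. Lindelöf's theorem gives the nontangential limit. In particular $f$ has no linear term, and

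$$f(z)=\operatorname{Re}f(\mathrm i)+\int\Big(z+\frac{1+z^2}{x-z}\Big)\frac{\mu(dx)}{1+x^2},\qquad\int\frac{\mu(dx)}{1+x^2}=\operatorname{Im}f(\mathrm i).\tag{11}$$

So $f$ is determined by its measure $\mu$ and by $f_\infty$.

Return to finite $N$. There are real polynomials $\lambda$ and $\pi_j$ of degree less than $k$ such that

$$\zeta_l=w_l\lambda(y_l),\qquad\Pi_{lj}=w_l\pi_j(y_l).$$

Choose real polynomials $r_1,\dots,r_k$ of degree less than $k$ for which the vectors $(w_jr_\nu(y_j))_j$ are orthonormal. On the real line, factor

$$\lambda(x)^2+\sum_\nu r_\nu(x)^2=|\mathcal E_N(x)|^2,$$

where $\mathcal E_N$ has degree $k-1$ and all its zeros lie in the lower half-plane. Since $\pi_j=w_j\sum_\nu r_\nu(y_j)r_\nu$, the Cauchy–Schwarz inequality and the maximum principle give

$$|\lambda(z)|,\ |\pi_j(z)|\le|\mathcal E_N(z)|\quad(\operatorname{Im}z\ge0),\qquad w_l^2|\mathcal E_N(y_l)|^2=\zeta_l^2+\sigma_l.\tag{12}$$

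Move the origin to $E$, and relabel so that $x_1$ and $y_1$ are the first positive level and site. Along with $G$, consider the Herglotz functions

$$s=\frac1a+\sum_i\frac1{x_i-z},\qquad t=\frac1a+\sum_l\frac1{y_l-z}=s-\frac{G'}G,\qquad h=-\frac{\mathcal E_N'}{\mathcal E_N}.\tag{13}$$

The last is the Stieltjes transform of a sum of $k-1$ Cauchy distributions. By (10), all four functions are tight.

Pass to a subsequence along which they converge in law jointly with all the $x_i,\gamma_i,y_l,w_l,\zeta_l,\Pi_{lj}$ and with $|\mathcal E_N(\mathrm i)|$. These numbers are taken in the extended real line, with missing points placed at infinity. By Skorokhod's theorem we may assume almost sure convergence. We keep the same letters for the limits, and put $A=\lim|\mathcal E_N(\mathrm i)|$. The limit is stationary, because a fixed shift changes the law of $E$ by $O(1/N)$.

Let $\mathcal I$ be the invariant $\sigma$-field of the whole limit. Given $\mathcal I$, the law of $\Xi$ is its ergodic component. Define the *bandwidth* $b=\operatorname{Im}h_\infty/\pi$. Fatou's lemma and (7) give $\mathbb E\operatorname{Im}h(z)\le\pi\alpha$ in the upper half-plane, and

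$$\mathbb E\,b\le\alpha,\qquad\mathbb E\sum_{0<y_l\le1}\sigma_l\le\alpha,\qquad\mathbb E\sum_{0<y_l\le1}\zeta_l^2<\infty.\tag{14}$$

From now on we work on the invariant event $\rho>0$. There $G$ is nonconstant, so $F=-1/G$ converges as well, and the $w_l$ are finite. The measures of $s,G,t,F$ are respectively $\Xi$, $\sum\gamma_i\delta_{x_i}$, $\sum\delta_{y_l}$ and $\sum w_l\delta_{y_l}$. The sites with $w_l>0$ are located at the zeros of $G$. Sites with $w_l=0$ occur only at multiple points of $\Xi$.

**Lemma 3.** *(i) For every $l$, and every smooth compactly supported function $\psi$ of finitely many $w_j\in[0,\infty)$,*

$$\mathbb E[\mathcal A_l\psi\mid t,\mathcal I]=0.\tag{15}$$

*(ii) Given $s$ and $\mathcal I$, the $\gamma_i$ are independent Gamma variables of shape $a$ and rate one, and*

$$G(z)=a\,s(z)+\sum_i\frac{\gamma_i-a}{x_i-z}.\tag{16}$$

*Proof.* Let $Y_l=(t(y_l+\cdot),(y_{l+j}-y_l)_j)$ be the view from site $l$. Apply Lemma 2 to $\phi_l=\chi(Y_l)\psi_l$, where $\chi$ is bounded and continuous, and $\psi_l$ is $\psi$ with its indices shifted by $l$. Put $\phi_l=0$ when these indices leave $\{1,\dots,N\}$. A given site falls in $(E,E+1]$ with probability at most $1/N$. Fatou's lemma therefore gives, in the limit,

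$$\mathbb E\sum_{0<y_l\le1}\Big(\frac1K\sum_{j=l}^{l+K-1}\mathcal A_j\phi_j\Big)^2\le CK^{-1/2}.$$

So the ergodic average of $\mathcal A_l\phi_l$ vanishes almost surely. By the ergodic theorem,

$$\mathbb E\Big[\sum_l\mathbf 1_J(y_l)\chi(Y_l)\,\mathcal A_l\psi_l\,\Big|\,\mathcal I\Big]=0$$

for every bounded interval $J$. By a monotone class argument, $\chi(Y_l)$ may be replaced by any bounded measurable function of $(y_l,Y_l)$. This pair determines both $t$ and the label $l$, which proves (i).

The $\gamma_i$ are independent of $s$ and of each other before the limit, and hence after it. By the law of large numbers, ergodic averages of centered local functions of the $\gamma_i$, multiplied by bounded functions of the levels and $s$, vanish. The argument just given then allows us to condition on $\mathcal I$. Formula (16) holds at finite $N$. It passes to the limit because the terms with $|x_i|>R$ have total variance $O(1/R)$, uniformly in $N$. ∎

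**Lemma 4.** *Let $\rho'>0$ be the density of the distinct points of $\Xi$. Almost surely on $\{b<\rho'\}$, each of the sequences $(\zeta_l)_l$ and $(\Pi_{lj})_l$ has the form $(w_lf(y_l))_l$, with $f$ entire and*

$$\log|f(z)|\le\pi b|\operatorname{Im}z|+o(|z|).\tag{17}$$

*If $\alpha=0$, these functions $f$ are constant.*

*Proof.* The ratio $\mathcal E_N(z)/\mathcal E_N(\mathrm i)$ converges in the upper half-plane, since its logarithmic derivative does. There $|\mathcal E_N(z)|$ increases with $\operatorname{Im}z$ and dominates $|\mathcal E_N(\bar z)|$. By Vitali's theorem, the ratio converges everywhere to an entire function $\mathcal E$ with $-\mathcal E'/\mathcal E=h$.

If $A=\infty$, then (12) forces $\mathcal E$ to vanish at every zero of $G$. Each such zero is an atom of mass at least one for $h$, so $b\ge\rho'$. Thus $A<\infty$. By (12), the polynomials $\lambda$ and $\pi_j$ have subsequential entire limits $f$, real on the real line, with $|f|\le A|\mathcal E|$ in the upper half-plane. If $A=0$ we are done.

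Otherwise let $\tau=\operatorname{Re}h_\infty$. Integrating $h$ gives

$$\log|\mathcal E(z)|=\pi b\operatorname{Im}z-\tau\operatorname{Re}z+o(|z|)$$

in nontangential sectors. By monotonicity in $\operatorname{Im}z$, the corresponding upper bound holds in the closed half-plane. The process $A|\mathcal E(x+\mathrm i)|$ is positive and stationary, so it cannot tend to zero in either direction. Hence $\tau=0$, which proves (17).

If $\alpha=0$, then $h$ is the real constant $\tau=0$. So $\mathcal E=1$, and Liouville's theorem applies. ∎

## 4. Regular statistics

We now prove Theorem 1. By (14), it suffices to show that $b\ge\rho$ almost surely on $\mathcal R$. Condition on $\mathcal I$, so that $\rho,b,s_\infty,G_\infty$ are constants. Suppose that $\Xi$ is tempered and $b<\rho$. We shall show that it is not regular. By (4) and stationarity $\Xi$ is simple, so $\rho'=\rho$ and all $w_l>0$.

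### 4.1 A direction left free by the constraints

Fix $\theta<\theta'<\theta''<1$, with $\theta>0$, and let $\mathcal P(z)=\lim_{R\to\infty}\prod_{|x_i|\le R}(1-z/x_i)$. For any fixed $c,C>0$,

$$\log|\mathcal P(z)|=\pi\rho|\operatorname{Im}z|+O(1+|z|^{\theta'})\quad\text{if }\operatorname{dist}(z,\Xi)\ge c(1+|z|)^{-C}.\tag{18}$$

Indeed, let $n(x)=O(|x|^\theta)$ be the signed counting function minus $\rho x$. Integration by parts gives

$$\log|\mathcal P(z)|-\pi\rho|\operatorname{Im}z|=-\int n(x)\operatorname{Re}\frac z{x(x-z)}\,dx,$$

which is $O(|z|^\theta\log(2+|z|))$ for $|\operatorname{Im}z|\ge1$. For smaller $|\operatorname{Im}z|$, compare $z$ with $\operatorname{Re}z+\mathrm i$. The error is at most $\sum_i\log(1+|x_i-z|^{-2})$, which is $O(1+|z|^{\theta'})$ by (4).

Let $d_i$ be the minimum of 1 and the distance from $x_i$ to the other levels. Every site satisfies

$$|y_l-x_i|\ge\frac{\gamma_id_i}{4|G(\mathrm i)|(1+x_i^2)}.\tag{19}$$

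If $|y_l-x_i|\le d_i/2$, this follows from (11) by isolating the $i$th term of $G(y_l)=0$. Otherwise it is immediate, since the right side is at most $d_i/4$. By Borel–Cantelli, $1/\gamma_i$ grows at most polynomially. Hence (18) applies at all sites.

Choose $0<\delta<\pi(\rho-b)$ and a real entire function $\omega$ with

$$\omega(0)=1,\qquad|\omega(z)|\le e^{\delta|\operatorname{Im}z|},\qquad|\omega(x)|\le Ce^{-|x|^{\theta''}}\quad(x\in\mathbb R).$$

One may take the Fourier transform of a suitable even probability density on $[-\delta,\delta]$ [20]. The function $\mathcal M=G\mathcal P/G(0)$ is entire, with simple zeros at the sites. Put

$$v_l=\frac{\omega(y_l)}{\mathcal M'(y_l)},\qquad u_l=\frac{v_l}{w_l}=G(0)\,\frac{\omega(y_l)}{\mathcal P(y_l)}.\tag{20}$$

By (18), $u_l$ decreases faster than any power of $|l|$. By (4), $-\mathcal P'/\mathcal P=s-\operatorname{Re}s_\infty$, so $\mathcal M'/\mathcal M=\operatorname{Re}s_\infty-t$. Since $\mathcal M(0)=1$, the vector $v$ is determined by $t$.

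**Lemma 5.** *If $f$ is entire, satisfies (17), and $w_lf(y_l)$ grows at most polynomially, then*

$$\frac{f(z)\omega(z)}{\mathcal M(z)}=\sum_l\frac{v_lf(y_l)}{z-y_l},\qquad\sum_lv_lf(y_l)=0.\tag{21}$$

*Proof.* The coefficients $v_lf(y_l)$ decrease rapidly, and the difference of the two sides of the first formula is entire. Each interval $[m,m+1]$ contains a radius at distance at least $c/m$ from all the $|x_i|$ and $|y_l|$. On these circles, (18) and formula (11) for $F$ show that the difference is of exponential type.

Along each of the four diagonal rays the sum tends to zero. The quotient decays exponentially there, because $\pi b+\delta<\pi\rho$ and $F$ has a finite limit. By the Phragmén–Lindelöf and Liouville theorems the difference is zero. Multiplying by $z$ and letting $z\to\mathrm i\infty$ gives the second formula. ∎

By (11) the $w_l$ grow at most polynomially, so $f=1$ is allowed, and it shows that $v\ne0$. By (14) and the ergodic theorem, the $\zeta_l$ also grow at most polynomially. Lemmas 4 and 5 therefore give

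$$\sum_lu_l\zeta_l=0,\qquad\sum_lu_l\Pi_{lj}=0\quad\text{for all }j.\tag{22}$$

Put $Z(w)=\sum_l(1+y_l^2)|v_l|/w_l$, which is finite almost surely. On a line parallel to $v$, the points with positive coordinates and finite $Z$ form an open interval $J$, on which $Z$ is smooth.

**Lemma 6.** *Given $t$ and the line $w+\mathbb Rv$, the position of $w$ has a positive density on $J$. Its logarithmic derivative in the direction $v$ is $(a-1)\sum_lv_l/w_l$.*

*Proof.* Fix $t$ and an index $j$ with $v_j\ne0$. The line is labelled by $\bar w=w-(w_j/v_j)v$. Take

$$\psi=\varphi(w_j)\,g(\bar w)\,\kappa(Z/R).$$

Here $\varphi\in C_c^\infty(0,\infty)$, the function $g$ is smooth and compactly supported in finitely many coordinates, and $\kappa$ is a smooth cutoff equal to one on $[0,1]$.

Identity (15) holds for $u_l\psi$. To see this, truncate the sum $Z$ and insert cutoffs in finitely many logarithmic coordinates. Then remove the cutoffs, and afterwards the truncation, by dominated convergence, using $|\Pi_{lm}|\le1$ and $\sum_m|D_mZ|=Z$. By (8),

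$$\mathcal A_l(u_l\psi)=u_l\big[(a-1)\psi+D_l\psi\big]-u_l\Big[\zeta_l\psi+\sum_m\Pi_{lm}D_m\psi\Big].$$

The sum over $l$ is dominated by a constant times $1+\sum_l|\zeta_l|/(1+y_l^2)$, which is integrable. By (22), the second bracket contributes zero. Hence

$$\mathbb E\Big[\partial_v\psi+(a-1)\psi\sum_lu_l\,\Big|\,t\Big]=0.$$

Since $g$ is arbitrary and constant along $v$, this holds conditionally on $\bar w$, simultaneously for countably many $\varphi$ and $R$. If $\varphi$ is supported inside $J$, the last factor of $\psi$ equals one on its support for large $R$. The conditional law thus solves the asserted differential equation on $J$ in the sense of distributions. ∎

### 4.2 The Poisson route

Let $K_j=\sum_{l\ne j}|u_l|/|v_j|$. We first show that, for fixed $\Lambda$ and $\varepsilon\le1/(2\Lambda)$,

$$\mathbb P(w_j\le\varepsilon,\ K_j\le\Lambda)\le C(\Lambda\varepsilon)^a.\tag{23}$$

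Consider a line that contains a point of this event, and parametrize it by $w_j$. As $w_j$ ranges over $(0,1/(2\Lambda))$, the relative changes of the other coordinates sum to at most $1/2$ in absolute value. This range therefore lies in $J$. By Lemma 6, the density on it is comparable to a multiple of $w_j^{a-1}$, with constants depending only on $a$. This proves (23).

Suppose now that $\Xi$ is of Poisson type. Choose $\ell>0$ so that, with positive probability, the second process in the superposition has no point in $[-\ell,\ell]$. On this event, condition on all levels outside $[-\ell,\ell]$ and on their weights. Let $G_1$ and $\mathcal P_1$ be $G$ and $\mathcal P$ with the contributions of the levels in $[-\ell,\ell]$ removed. They are determined by the outside data, because $G_\infty$ is a constant.

Put $C_1=4/\ell+\sup_{|z|\le\ell/2}|G_1(z)|$. Take $0<\eta\le1/(2C_1)$ with $\omega\ge1/2$ on $[0,2\eta]$. Consider the event that $[-\ell,\ell]$ contains exactly two levels $x'<x''=x'+g$, with weights $\gamma',\gamma''$, and that

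$$0<x'\le\eta,\qquad g\le\eta,\qquad\gamma'\le1\le\gamma''\le2.$$

The site $y_j$ between them has $j=1$ or $2$. It satisfies

$$\frac{\gamma'}{y_j-x'}=\frac{\gamma''}{x''-y_j}+G_1(y_j)\ge\frac1{2g},\qquad\text{so}\qquad w_j=\frac1{G'(y_j)}\le\frac{(y_j-x')^2}{\gamma'}\le4g^2\gamma'.\tag{24}$$

We claim that on this event $K_j$ is bounded in terms of the outside data alone. With $\widetilde{\mathcal P}=(z-x')(z-x'')\mathcal P_1$, formula (20) gives

$$K_j=\frac{|(G\widetilde{\mathcal P})'(y_j)|}{|\omega(y_j)|}\sum_{l\ne j}\frac{|\omega(y_l)|}{|\widetilde{\mathcal P}(y_l)|}.$$

The first factor is bounded, since

$$G\widetilde{\mathcal P}=\big[(z-x')(z-x'')G_1-\gamma'(z-x'')-\gamma''(z-x')\big]\mathcal P_1.$$

For $l\ne j$, the two inner terms of $G(y_l)$ have the same sign. It follows that $|y_l-x''|\ge1/C_1$ and $|y_l-x'|\ge1/(2C_1)$. Since $|G(\mathrm i)|\le|G_1(\mathrm i)|+3$, inequality (19) separates the sites from the outer levels uniformly. Estimate (18) for $\mathcal P_1$, together with interlacing, now bounds the sum. This proves the claim.

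We can therefore choose deterministic $\Lambda$ and $\eta$ that work for a set of outside data of positive probability. The Poisson levels inside $[-\ell,\ell]$ and their weights are independent of these data. By (24), for small $\varepsilon$,

$$\sum_{j=1,2}\mathbb P(w_j\le\varepsilon,\ K_j\le\Lambda)\ge c\int_{\sqrt\varepsilon}^{\eta}\mathbb P\Big(\gamma'\le\frac\varepsilon{4g^2}\Big)dg\ge c'\varepsilon^a\int_{\sqrt\varepsilon}^{\eta}g^{-\beta}\,dg.$$

For $\beta\ge1$ the last integral diverges as $\varepsilon\to0$. This contradicts (23).

### 4.3 The picket-fence route

Suppose instead that the spacings belong to a fixed finite set. By (21) with $f=1$, the Herglotz function with weights $w+\tau v$ and limit $F_\infty$ is $F-\tau\omega/\mathcal M$. Its zeros $x_i(\tau)$, one between each two consecutive sites, depend smoothly on $\tau$.

By Lemma 6, their spacings belong to the finite set for almost every $\tau$ near zero. By continuity the spacings are constant. Hence the velocity

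$$\frac{dx_i}{d\tau}(0)=-G(0)\,\frac{\omega(x_i)}{\mathcal P'(x_i)}$$

does not depend on $i$.

Apply (18) and the minimum principle to $\mathcal P(z)/(z-x_i)$ on the disc $|z-x_i|\le d_i/2$. This gives $|\mathcal P'(x_i)|\ge ce^{-C|x_i|^{\theta'}}$. The velocity therefore tends to zero as $i\to\infty$, and so it vanishes for all $i$. Thus $\omega$ vanishes on a set of density $\rho$. Jensen's formula then gives $\pi\rho\le\delta$, a contradiction. This completes the proof of Theorem 1. ∎

## 5. Wigner–Dyson statistics

Write $f[u,z]=(f(u)-f(z))/(u-z)$, extended holomorphically to $u=z$. We use the following result, due to Bourgade and Huang [17, Theorem 1.5] for rational $\beta$ and to Riabov [18, Corollary 2.8] for all $\beta>0$.

*Let $\hat s$ be a random Herglotz function whose measure is a counting measure, and whose values at nonreal points have all moments. Suppose that*

$$\mathbb E\Big[\Big(\hat s(z)^2+1+\frac{2-\beta}\beta\hat s'(z)\Big)\Phi+\frac2\beta\sum_m\partial_m\Phi\;\partial_{z_m}\hat s[z_m,z]\Big]=0\tag{25}$$

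*for all $p\ge0$, all nonreal $z,z_1,\dots,z_p$, and $\Phi=\prod_m\hat s(z_m)$. Here $\partial_m$ is the derivative with respect to the $m$th value. Then the poles of $\hat s$ form the $\mathrm{Sine}_\beta$ process of density $1/\pi$.*

*Proof of Theorem 2.* Condition on $\mathcal I$, with $\rho>0$. By (7) and (14), $b=0$ and $\Pi=0$. By Lemma 4, $\zeta_l=\lambda w_l$ for a number $\lambda$, which is invariant and hence constant. Identity (15) becomes

$$\mathbb E[(a-\lambda w_l)\psi+D_l\psi\mid t]=0.$$

Taking $\psi=\kappa(w_l/\varepsilon)$ and letting $\varepsilon\to0$ shows that $w_l>0$. On the open orthant, the identity says that any finite set of the $w_l$ has conditional density proportional to $\prod w_l^{a-1}e^{-\lambda w_l}$. So $\lambda>0$, and given $t$ the $\zeta_l$ are independent Gamma variables of shape $a$ and rate one.

The series $S(z)=\sum_l(\zeta_l-a)/(y_l-z)$ has conditional variance $a\operatorname{Im}t(z)/\operatorname{Im}z$. Comparing imaginary parts gives

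$$\lambda F=at+c+S\tag{26}$$

with $c$ real. As $z\to\mathrm i\infty$, the series $S$ and the series in (16) tend to zero in probability. Also $|G'/G|\le1/|\operatorname{Im}z|$, so $t_\infty=s_\infty$. Hence $c$ is constant, and $G_\infty=as_\infty$ is a root of $X^2+cX+\lambda$. This root is nonreal, since $s_\infty=s_0+\mathrm i\pi\rho$ with $s_0$ real. Therefore

$$a^2s^2+acs+\lambda=a^2\big((s-s_0)^2+\pi^2\rho^2\big).\tag{27}$$

Let $\mathcal D=\sum_l(y_l-z)^{-1}D_l$, acting at fixed $t$. Then $\mathcal DF(u)=F[u,z]$. From $G=-1/F$ and $s=t+G'/G$ we obtain

$$\mathcal DG(z)=G'(z),\qquad G(z)\,\mathcal Ds(u)=\partial_uG[u,z].$$

Let $\Phi$ be a polynomial in values of $s$, multiplied by a smooth compactly supported function of $|s(z_1)-s_0|^2$. We regard $\overline{s(z_1)}=s(\bar z_1)$ as one more variable. With $X=G(z)\Phi$, integration by parts in the Gamma variables gives $\mathbb E[S(z)X]=\mathbb E[\mathcal DX]$.

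To justify the infinite sums, note that on the support of $\Phi$ both $s$ and $t$ are bounded on compact sets of nonreal points. So $G(z)$ and $S(z)$ are square integrable there. Moreover

$$|D_ls(u)|\le\frac{2|G(u)|\,w_l}{|y_l-u|\,|\operatorname{Im}u|},\qquad |G(u)|^2\sum_l\frac{w_l}{|y_l-u|^2}=\frac{\operatorname{Im}G(u)}{\operatorname{Im}u}.$$

By Cauchy–Schwarz, $\sum_l|D_lX|/|y_l-z|\le C|G(\mathrm i)|$ on that support, which is integrable.

By (26), $SG=-\lambda-(as+c)G+aG'$. We arrive at

$$\mathbb E\Big[\big(\lambda+(as+c)G+(1-a)G'\big)(z)\,\Phi+\sum_m\partial_m\Phi\;\partial_{z_m}G[z_m,z]\Big]=0.$$

This expression is affine in $G$, so by (16) we may replace $G$ by its conditional mean $as$. In view of (27), the result is (25), for this class of $\Phi$, with

$$\hat s(z)=\frac{s\big(z/(\pi\rho)\big)-s_0}{\pi\rho}.$$

It remains to bound the moments, which we do in the manner of [21]. Put $r=|\hat s(z)|^2$ and

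$$\Phi=\overline{\hat s(z)}^{\,2}\kappa_R(r),\qquad\kappa_R(r)=(1+r)^p(1+r/R)^{-p-2}.$$

All terms in (25) are bounded for fixed $R$, so this $\Phi$ is admissible by approximation. The derivatives of $\hat s$ that occur are at most $C(z)|\hat s(z)|$, and $r|\kappa_R'|\le(2p+2)\kappa_R$. Thus

$$\mathbb E[r^2\kappa_R]\le C\,\mathbb E[(1+r)^{3/2}\kappa_R]$$

with $C$ independent of $R$. The contribution of large $r$ on the right can be absorbed on the left. Letting $R\to\infty$ gives $\mathbb E\,r^{p+2}<\infty$ for every $p$. The cutoff in $\Phi$ can now be removed, and the quoted result applies. ∎

## 6. Conclusion

For energy-averaged statistics on the scale $|I|/N$, the passage from chaos to order in the three symmetry classes is governed by the number of trace constraints per level. With $o(N)$ constraints, every entropy yields only scale mixtures of Wigner–Dyson spectra. This covers the Tsallis ensembles of [6], for any dependence of $q$ on $N$. With $\alpha N$ constraints, the largest fraction of levels that can have Poisson, Berry–Robnik or picket-fence statistics is exactly $\alpha$.

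Theorem 1 concerns the whole level process. We have not decided whether fewer constraints can reproduce the Poisson nearest-neighbor spacing distribution alone. Nor have we classified the intermediate processes that occur for $0<\alpha<1$.
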